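# On the sensitivity of strong stability and the strong $\mathcal H_\infty$ norm to fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feedback loops described by delay differential algebraic equations (DDAEs) of index one, in which a link is replaced by a sampler and a zero-order hold. The designed loop and the difference part of the open loop are assumed strongly stable. The sampler is ideal, or has a filter whose bandwidth scales with the sampling rate.

We obtain a necessary and sufficient condition for stability that is uniform over small sampling periods and small delay errors. For the ideal sampler we obtain a second such condition for arbitrary sampling instants. Under the first condition, and for filtered samplers, we determine the upper limit of the $L_2$ gain. It can exceed the strong $\mathcal H_\infty$ norm by any factor.

Finally, for each sampler we find the exact high-frequency loop gain below which stability is guaranteed. It is one for the moving average, less than one for every rational filter, and zero for the ideal sampler. In particular, loops of arbitrarily small gain can be destabilized by ideal sampling at a set of rates of lower density arbitrarily close to one.

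## 1. Introduction

Controllers that meet $\mathcal H_\infty$ specifications are mostly designed in continuous time and implemented digitally. For finite-dimensional systems with a fixed anti-aliasing filter this is justified, because stability and performance are recovered as the sampling period tends to zero (Chen and Francis, 1991).

We analyze the fast sampling limit for interconnections with positive delays $\tau=(\tau_1,\dots,\tau_m)$, described by

$$
\begin{aligned}
E\dot x(t)&=A_0x(t)+\sum_{i=1}^mA_ix(t-\tau_i)+B_ww(t)+B_uu(t),\\
z(t)&=C_zx(t),\qquad y(t)=C_yx(t).
\end{aligned}\tag{1}
$$

The signals $y$ and $u$, of dimension $q$, are the two ends of a link. In the design, $u=y$. In the implementation, $u=\Pi_hy$, where $\Pi_h$ samples with period $h$ and holds the result.

Let $T$ be the designed transfer function from $w$ to $z$. Gumussoy and Michiels (2020) showed that high-frequency paths can make $\|T\|_\infty$ discontinuous in the delays. They introduced the strong $\mathcal H_\infty$ norm, which is the upper limit under vanishing delay errors. For strongly stable systems of index one they proved

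$$
|||T|||_\infty=\max\Big(\|T\|_\infty,\ \max_{\theta\in[0,2\pi]^m}\|\mathbb T_a(\theta)\|\Big),\tag{2}
$$

where $\mathbb T_a$ is the high-frequency limit of $T$ with independent phases $\theta_i$ for the delays.

A sample-and-hold device is often treated as one more small delay. One may therefore expect strong stability and (2) to cover digital implementation. We show that they do not, and we determine what replaces them. Under Assumptions 1 and 2 below, the results are:

- an exact, delay-independent criterion for stability under fast periodic sampling (Theorem 1);
- the counterpart of (2) when that criterion holds and the sampler is filtered, or has no high-frequency path from $w$ (Theorem 2);
- the exact small-gain threshold of each sampler (Theorem 3);
- an exact criterion for ideal sampling at arbitrary instants (Theorem 4).

For infinite-dimensional systems, fast sampling preserves stability if the feedback is compact and either the input operator is bounded or the semigroup is analytic (Logemann et al., 2003). It can fail otherwise (Rebarber and Townley, 2002). Loops with high-frequency paths lie outside these positive results. Sufficient conditions exist for particular hyperbolic systems (Davó et al., 2019).

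Sharp criteria are known for a small loop delay (Logemann et al., 1996), for a fast low-pass filter (Michiels et al., 2026), and for sampled PID control of finite-dimensional plants (Liu et al., 2026). We are not aware of such a criterion when sampling interacts with the internal delays of a plant.

The analysis is mainly in the frequency domain. It uses the modified $z$-transform (Jury, 1958), the frequency response operator of Araki et al. (1996), and Kronecker's theorem as in the theory of strong stability (Hale and Verduyn Lunel, 2002).

Section 2 gives motivating examples and Section 3 the setting. The main results are in Section 4. Section 5 contains examples and Section 6 concludes. Technical lemmas are collected in the appendix.

### Notations

| Symbol | Meaning |
|---|---|
| $j$, $\mathbb D$ | imaginary unit, open unit disc |
| $s^k$, $k\cdot\tau$ | $\prod s_i^{k_i}$ and $\sum k_i\tau_i$, for $k\in\mathbb N^m$, with $0\in\mathbb N$ |
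| $\hat v(\xi)$ | $\int v(t)e^{-j\xi t}dt$ |
| $\xi_l$ | $\xi+2\pi l$, for $l\in\mathbb Z$ |
| $a(\xi)$ | $(1-e^{-j\xi})/(j\xi)$ |

Exponentials of vectors are taken componentwise. The lower density of a set $R$ of rates $1/h$ is $\liminf_{\ell\to\infty}|R\cap[0,\ell]|/\ell$.

We use the Kronecker–Weyl theorem in the following form. If $\tau$ is rationally independent, the line $\{\omega\tau\}$ is equidistributed on the torus, and for each $\eta>0$ every sufficiently long piece of it is $\eta$-dense.

## 2. Motivating examples

**Example 1.** Feedthrough terms, input and output delays, and neutral terms fit into (1) by means of slack variables (Gumussoy and Michiels, 2020). A static gain is absorbed in $C_y$.

A dynamic controller is included in (1) and placed between two links, one at its input and one at its output. Ideal sampling then gives its step-invariant discretization, with the feedthrough term delayed by one period.

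**Example 2.** Consider a single delay line with a reflection,

$$
x(t)=\tfrac12x(t-1)+u(t),\qquad y(t)=r\big(x(t-1)-\tfrac12x(t)\big).
$$

The transfer function from $u$ to $y$ is $rb(e^{-\lambda})$, where

$$
b(s)=\frac{s-1/2}{1-s/2}=-\frac12+\sum_{k\ge1}\frac{3}{2^{k+1}}s^k.\tag{3}
$$

Since $b$ is all-pass, the loop gain is $|r|$ at every frequency. For $r=3/4$ the loop is therefore stable for every length of the line and every additional delay in the link.

Now sample ideally. If $L_k$ are the coefficients of $rb$, the samples satisfy $u_i=\sum_kL_ku_{i-1-\lfloor k/h\rfloor}$. Take $1/h=n+\frac12$ with $n$ odd. The function $\sum_kL_k\zeta^{1+\lfloor k/h\rfloor}$ vanishes at $\zeta=0$, and at $\zeta=-1$ it equals

$$
r\Big(\tfrac12+\tfrac34\big(1+\tfrac12-\tfrac14-\tfrac18+\cdots\big)\Big)=\tfrac75r>1.
$$

It thus takes the value one at some $\zeta\in(-1,0)$, and $u_i=\zeta^{-i}$ is a growing solution. This happens for arbitrarily small $h$.

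## 3. Definitions and Assumptions

### Assumptions

After constant changes of basis, $E=\operatorname{diag}(I,0)$ and $x=(x_1,x_2)$. Let $A_{22}(s)$ be the lower right block of $A_0+\sum A_is_i$.

**Assumption 1.** $\det A_{22}(s)\neq0$ on $\overline{\mathbb D}^m$.

This says that the open loop has index one and a strongly stable difference part. The open loop itself may be unstable. For systems of index one, the assumption is necessary for the stability property studied here (Lemma A5).

Eliminating $x_2$ gives

$$
\begin{aligned}
\dot x_1&=\mathcal Ax_1+\mathcal B_ww+\mathcal B_uu,\\
z&=\mathcal C_zx_1+\mathcal D_{zw}w+\mathcal D_{zu}u,\\
y&=\mathcal C_yx_1+\mathcal D_{yw}w+\mathcal Lu.
\end{aligned}\tag{4}
$$

Each calligraphic letter is a power series in $s$ that converges on a polydisc of radius larger than one. It acts on signals with $s_i$ as the delay by $\tau_i$. We write $\mathcal L[\theta]=\mathcal L(e^{-j\theta})$, and similarly for the other series. The high-frequency loop is

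$$
\mathcal L(s)=\sum_{k\in\mathbb N^m}L_ks^k,
$$

and its strong $\mathcal H_\infty$ norm is $|||\mathcal L|||_\infty=\max_\theta\|\mathcal L[\theta]\|$.

**Assumption 2.** The designed loop has index one and is strongly exponentially stable. That is, $\det(I-\mathcal L(s))\ne0$ on $\overline{\mathbb D}^m$, and $\det(\lambda I-\mathcal A_c(e^{-\lambda\tau}))\ne0$ for $\Re\lambda\ge0$, where

$$
\mathcal A_c=\mathcal A+\mathcal B_u(I-\mathcal L)^{-1}\mathcal C_y.
$$

In this notation, $\mathbb T_a=\mathcal D_{zw}+\mathcal D_{zu}(I-\mathcal L)^{-1}\mathcal D_{yw}$, evaluated on the torus.

### Samplers and stability

For $t\in[ih,(i+1)h)$ define

$$
(\Pi_hy)(t)=y(ih^-)\qquad\text{or}\qquad(\Pi_hy)(t)=\int_0^\infty\psi(t')\,y(ih-t'h)\,dt'.
$$

We call these samplers *ideal* and *filtered*. The function $\psi$ is real, has integral one, and is bounded by a decaying exponential. This includes the moving average $\psi=\mathbf 1_{[0,1]}$ and every stable, strictly proper rational filter with unit static gain.

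For a filtered sampler put $g=\mathbf 1_{[0,1]}*\psi$. For the ideal sampler put $g=\mathbf 1_{(0,1]}$ and $\hat\psi=1$. In both cases $\hat g=a\hat\psi$.

For a filtered sampler, the numbers $\hat\psi(\xi_l)$ are the Fourier coefficients of $\sum_i\psi(t+i)e^{-j\xi(t+i)}$. They therefore form an element of $\ell^2$ that depends continuously on $\xi$. The same holds for $a(\xi_l)$, and $\sum_l|a(\xi_l)|^2=1$.

To define stability, replace $B_ww$ in (1) by an arbitrary forcing $f$, and let $u=\Pi_hy+d$, where $d$ is constant on sampling intervals. Signals are complex valued, defined on $\mathbb R$, right continuous with left limits, and bounded on each left half-line. Put

$$
\|v\|_t=\sup_{t'\le t}e^{-\beta(t-t')}|v(t')|.
$$

**Definition 1.** The loop is *strongly stable under sampling* if there are $C,\beta,\epsilon>0$ such that

$$
\|x\|_t+\|u\|_t\le C(\|f\|_t+\|d\|_t)\tag{5}
$$

for all solutions, all $t$, all $h<\epsilon$, and all delays within $\epsilon$ of $\tau$.

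Initial conditions can be imposed through $f$ and $d$. Thus (5) includes exponential stability with constants independent of $h$.

### Transfer functions

The modified $z$-transform of $g$ is

$$
Z(t,\zeta)=\sum_{l\in\mathbb Z}g(l-t)\zeta^l.
$$

It satisfies $Z(t+1,\zeta)=\zeta Z(t,\zeta)$ and $Z(t,1)=1$.

**Definition 2.** For $\alpha\in[0,1)^m$, the *sampled asymptotic loop* is

$$
\mathcal L_\alpha(s,\zeta)=\sum_{k\in\mathbb N^m}L_ks^kZ(k\cdot\alpha,\zeta).
$$

The vector $\alpha$ stands for the fractional part of $\tau/h$. For the ideal sampler,

$$
\mathcal L_\alpha(s,\zeta)=\sum_kL_ks^k\zeta^{1+\lfloor k\cdot\alpha\rfloor}.\tag{6}
$$

A delay in the link would multiply every term by the same factor $\zeta$. In (6), the travel time of each echo is rounded separately.

**Proposition 1.**

1. The functions $\mathcal L_\alpha$ are holomorphic and uniformly bounded on a polydisc of radius larger than one, and $\mathcal L_\alpha(s,0)=0$. On that polydisc, $\mathcal L_{\alpha'}\to\mathcal L_\alpha$ uniformly when $\alpha'\to\alpha$ with $\alpha'\geq\alpha$ componentwise.
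2. Let $\tau=(n+\alpha)h$ with $n\in\mathbb N^m$. On step functions on the sampling grid, $\Pi_h\mathcal L$ acts as $\mathcal L_\alpha$, with $s_i$ the delay by $n_ih$ and $\zeta$ the delay by $h$.
3. The function $\varphi_\xi(t)=e^{j\xi t}Z(t,e^{-j\xi})$ has period one and Fourier series $\sum_l\hat g(\xi_l)e^{-2\pi jlt}$. Moreover,
$$
\mathcal L_\alpha[\theta,\xi]:=\mathcal L_\alpha(e^{-j(\theta-\xi\alpha)},e^{-j\xi})=\sum_kL_ke^{-jk\cdot\theta}\varphi_\xi(k\cdot\alpha).\tag{7}
$$
For a filtered sampler this is continuous in $(\alpha,\theta,\xi)$, and
$$
\mathcal L_\alpha[\theta,\xi]=\sum_l\hat g(\xi_l)\,\mathcal L[\theta+2\pi l\alpha].\tag{8}
$$

**Proof.** The function $g$ decays exponentially and vanishes on $(-\infty,0]$. Hence, for $\varrho>1$ close to one, $t\ge0$ and $|\zeta|\le\varrho$, we have $|Z(t,\zeta)|\le C\varrho^t$ and $Z(t,0)=0$. Also, $Z$ is right continuous in $t$, uniformly in $\zeta$. This gives assertion 1.

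If a step function with values $u_i$ is delayed by $th$ and sampled, the result has values $\sum_lg(l-t)u_{i-l}$. Taking $t=k\cdot n+k\cdot\alpha$ gives assertion 2.

Unfolding the sum gives $\int_0^1\varphi_\xi(t)e^{2\pi jlt}dt=\hat g(\xi_l)$. For a filtered sampler, $\varphi_\xi(t)$ is jointly continuous. Its Fourier series converges absolutely by the Cauchy–Schwarz inequality, so (8) follows from (7). □

We use the right side of (7) to extend $\mathcal L_\alpha[\theta,\xi]$ periodically to all $\alpha\in\mathbb R^m$.

## 4. Stability and $L_2$ Gain under Fast Sampling

Assumptions 1 and 2 hold throughout this section.

### 4.1 Periodic sampling

**Theorem 1.** The loop is strongly stable under sampling if and only if

$$
\inf_{\alpha\in[0,1)^m}\ \min_{(s,\zeta)\in\overline{\mathbb D}^{m+1}}\big|\det(I-\mathcal L_\alpha(s,\zeta))\big|>0.\tag{9}
$$

If $\tau$ is rationally independent, in particular if $m=1$, then also:

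1. Condition (9) is necessary even when (5) is required only at the nominal delays.
2. If $\det(I-\mathcal L_\alpha)$ has a zero in $\mathbb D^{m+1}$ for some $\alpha$, the unforced loop has an exponentially growing solution for a set of rates of positive lower density.

**Proof.** Suppose that (9) holds. By Proposition 1, the functions $(I-\mathcal L_\alpha)^{-1}$ are uniformly bounded on a polydisc of radius larger than one. Their Taylor coefficients thus decay geometrically, uniformly in $\alpha$.

The delays $n_ih$ and $h$ in Proposition 1(2) are bounded. For all small $\beta$ and all step functions $u$ on the grid, it follows that

$$
\|u\|_t\le C\|(I-\Pi_h\mathcal L)u\|_t,\tag{10}
$$

uniformly over small $h$ and delays near $\tau$. Lemma A1 now gives (5).

Conversely, suppose that (5) holds. Fix rationally independent delays for which it holds, and fix $\alpha$. By Kronecker's theorem there are $h_\nu\to0$ whose fractional parts $\alpha_\nu$ tend to $\alpha$ from above. Then $\mathcal L_{\alpha_\nu}\to\mathcal L_\alpha$, and Lemma A3(b) gives $|\det(I-\mathcal L_\alpha)|\ge C^{-q}$ on the closed polydisc. This proves necessity and assertion 1.

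For assertion 2, apply Rouché's theorem in $\zeta$. Every holomorphic function uniformly close to $\det(I-\mathcal L_\alpha)$ has a zero in $\mathbb D^{m+1}$. Hence there is a box $O=\alpha+(0,\eta)^m$ such that every uniform limit of determinants with parameters in $O$ has such a zero.

By Montel's theorem and Lemma A3(a), every sufficiently small $h$ with $\tau/h\in O$ modulo one gives a growing solution. These rates have density $|O|$. □

Condition (9) does not involve the delay values. For the ideal sampler, the case $\alpha=0$ says that $\mathcal L(s)$ has spectral radius less than one. This is the familiar condition for robustness against a small loop delay. The other values of $\alpha$ give the additional conditions imposed by sampling.

The left side of (9) can be approximated by sweeping. Truncating (6) causes a geometrically small error and leaves only finitely many different polynomials as $\alpha$ varies.

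### 4.2 The limit of the $L_2$ gain

Let $\gamma(h,\tau)$ be the $L_2$ gain from $w$ to $z$ of the sampled loop. Let $T_d$ be the transfer function from $d$ to $z$ in the continuous loop $u=y+d$.

Write $\theta_l=\theta+2\pi l\alpha$. We define two operators on vector-valued $\ell^2(\mathbb Z)$. The first has blocks

$$
\mathbf T^\infty_\alpha(\theta,\xi)_{ll'}=\delta_{ll'}\mathcal D_{zw}[\theta_l]+a(\xi_l)\mathcal D_{zu}[\theta_l]\big(I-\mathcal L_\alpha[\theta,\xi]\big)^{-1}\hat\psi(\xi_{l'})\mathcal D_{yw}[\theta_{l'}].
$$

For the second, $\mathbf T^0_\alpha(\omega)$, put $\theta=\omega\tau$. Its nonzero blocks are, for $l\neq0$,

$$
\mathbf T^0_{00}=T(j\omega),\qquad
\mathbf T^0_{0l}=T_d(j\omega)\hat\psi(2\pi l)\mathcal D_{yw}[\theta_l],\qquad
\mathbf T^0_{ll}=\mathcal D_{zw}[\theta_l].
$$

The first operator describes aliasing between high frequencies. The second describes disturbances that are folded onto the slow dynamics. Set

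$$
\Gamma(\alpha)=\max\Big(\sup_{\omega\in\mathbb R}\|\mathbf T^0_\alpha(\omega)\|,\ \sup_{\theta,\ |\xi|\le\pi}\|\mathbf T^\infty_\alpha(\theta,\xi)\|\Big).\tag{11}
$$

**Theorem 2.** Assume (9). Assume also that the sampler is filtered or that $\mathcal D_{yw}=0$. Then $\Gamma$ is continuous and $\mathbb Z^m$-periodic, and

$$
\limsup_{h\to0,\ \tau'\to\tau}\gamma(h,\tau')=\max_\alpha\Gamma(\alpha).\tag{12}
$$

If $\tau$ is rationally independent, then

$$
\gamma(h,\tau)=\Gamma(\tau/h)+o(1)\qquad(h\to0).\tag{13}
$$

For every $\alpha$ we have $\Gamma(\alpha)\ge|||T|||_\infty$, with equality if $\mathcal D_{yw}=0$.

**Proof.** *Frequency decomposition.* Take $h$ small, $\tau'$ close to $\tau$, and $w$ smooth with compact support. By Theorem 1 the response decays exponentially. For $|\omega|\le\pi/h$ put

$$
\xi=\omega h,\qquad\theta=\omega\tau',\qquad\alpha=\tau'/h\bmod1,\qquad\omega_l=\omega+2\pi l/h.
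$$

Let $X_l,w_l,z_l$ be the Fourier transforms of $x_1,w,z$ at $\omega_l$, and let $v=h\sum_iu(ih)e^{-j\xi i}$. Poisson summation and Proposition 1 turn (4) into

$$
\begin{aligned}
j\omega_lX_l&=\mathcal A[\theta_l]X_l+\mathcal B_w[\theta_l]w_l+a(\xi_l)\mathcal B_u[\theta_l]v,\\
z_l&=\mathcal C_z[\theta_l]X_l+\mathcal D_{zw}[\theta_l]w_l+a(\xi_l)\mathcal D_{zu}[\theta_l]v,\\
(I-\mathcal L_\alpha[\theta,\xi])v&=\sum_l\hat\psi(\xi_l)\big(\mathcal C_y[\theta_l]X_l+\mathcal D_{yw}[\theta_l]w_l\big).
\end{aligned}\tag{14}
$$

Since $|\omega_l|\ge\pi|l|/h$, the first equation gives

$$
\sum_{l\neq0}|X_l|\le Ch\big(\|(w_l)\|_{\ell^2}+|v|\big).\tag{15}
$$

*Limit operators.* Consider any sequence of parameters with $h\to0$ and $\tau'\to\tau$. Pass to a subsequence on which $\alpha$ converges modulo one, $\theta$ converges modulo $2\pi$, $\xi$ converges, and one of the following cases occurs. Stars denote limits.

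- $|\omega|\to\infty$. Then $X_0$ is also negligible. By (9) and (15), the system (14) is uniquely solvable, and its limit defines $\mathbf T^\infty_{\alpha_*}(\theta_*,\xi_*)$.
- $\omega\to\omega_*$. Then $\xi\to0$, so $(a(\xi_l))\to(\delta_{l0})$ in $\ell^2$ and $\varphi_\xi\to1$ uniformly. The equations for $(X_0,v)$ tend to those of the continuous loop at frequency $\omega_*$, with inputs $w_0$ and $d=\sum_{l\ne0}\hat\psi(2\pi l)\mathcal D_{yw}[\theta_l]w_l$. They are nonsingular by Assumption 2, and the limit defines $\mathbf T^0_{\alpha_*}(\omega_*)$.

Consequently, (14) defines uniformly bounded operators $\mathbf M:(w_l)\mapsto(z_l)$ for small $h$ and $\tau'$ near $\tau$. By Parseval's identity, $\gamma(h,\tau')$ is the essential supremum of $\|\mathbf M\|$ over $\omega$.

In both cases, $\mathbf M$ is $\operatorname{diag}(\mathcal D_{zw}[\theta_l])$ plus a term that converges in norm to an operator of finite rank. Lemma A4 gives

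$$
\|\mathbf M_*\|\le\liminf\|\mathbf M\|\le\limsup\|\mathbf M\|\le\max\big(\|\mathbf M_*\|,|||\mathcal D_{zw}|||_\infty\big).\tag{16}
$$

Also $\Gamma(\alpha)\ge|||\mathcal D_{zw}|||_\infty$. To see this, consider the block $(l,l)$ of $\mathbf T^\infty_\alpha(\theta,0)$ for some $l\neq0$, and vary $\theta$. Thus $\limsup\gamma\le\Gamma(\alpha_*)$ along every sequence with $\alpha\to\alpha_*$.

*Lower bound.* Let $\tau'=\tau$ be rationally independent, and let $h\to0$ with $\tau/h\to\alpha_*$ modulo one. Every $\omega_*$ can be realized in the second case. By Kronecker's theorem, every $(\theta_*,\xi_*)$ can be realized in the first. The frequencies can be chosen outside any null set. Hence $\gamma(h,\tau)\to\Gamma(\alpha_*)$ by (16).

For general $\tau$, make the same choices with rationally independent $\tau'\to\tau$ and $h$ decreasing sufficiently fast. This proves (12), with a supremum on the right.

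*Continuity and comparison with (2).* As $|\omega|\to\infty$,

$$
\|\mathbf T^0_\alpha(\omega)-\mathbf T^\infty_\alpha(\omega\tau,0)\|\to0
$$

uniformly in $\alpha$. The subsequence argument and (16) therefore also apply to the operators in (11). They show that $\Gamma$ is upper and lower semicontinuous. This completes (12) and (13).

Finally, $T(j\omega)$ and $\mathbb T_a(\theta)$ are the $(0,0)$ blocks of $\mathbf T^0_\alpha(\omega)$ and $\mathbf T^\infty_\alpha(\theta,0)$. If $\mathcal D_{yw}=0$, both operators are block diagonal and $\mathbb T_a=\mathcal D_{zw}$. The last assertion follows from (2). □

For the moving average, $\hat\psi(2\pi l)=0$ for $l\ne0$. The first supremum in (11) can then be replaced by $\|T\|_\infty$, in close analogy with (2).

### 4.3 The small-gain threshold

We now ask how small the loop gain must be to guarantee (9). Define

$$
\Lambda=\sup_\xi\sum_{l\in\mathbb Z}|\hat g(\xi_l)|\in[1,\infty],
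$$

with the convention $1/\infty=0$.

**Theorem 3.**

1. If $|||\mathcal L|||_\infty<1/\Lambda$, the loop is strongly stable under sampling.
2. Let $1/\Lambda<r<1$, let $\epsilon>0$, and let $\tau_1/\tau_2$ be irrational. With $b$ as in (3), consider the scalar loop
$$
r\,e^{-\lambda\tau_2}\,b(e^{-\lambda\tau_1})^N,\tag{17}
$$
whose strong $\mathcal H_\infty$ norm is $r$. For all sufficiently large $N$, the sampled loop has an exponentially growing solution for a set of rates of lower density at least $1-\epsilon$.
3. We have $\Lambda=1$ for the moving average, $1<\Lambda<\infty$ for every rational filter, and $\Lambda=\infty$ for the ideal sampler.

The loop (17) is a delay in series with $N$ all-pass sections as in Example 2. It satisfies both assumptions. Its gain remains $r$ even if each section is given its own delay.

**Proof.** By (8) and the maximum principle, $\|\mathcal L_\alpha\|\le\Lambda|||\mathcal L|||_\infty$ on the closed polydisc. This gives assertion 1.

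For assertion 2, choose $\xi$ and $\eta>0$ with $r\sum_l|\hat g(\xi_l)|>1+\eta$. Write $b^N=\sum_kb_{N,k}s^k$. By (7), the modulus of $\mathcal L_\alpha$ at phases $\theta_1=\vartheta$ and $\xi$ is $r|Y_N(\vartheta)|$, where

$$
Y_N(\vartheta)=\sum_kb_{N,k}e^{-jk\vartheta}\varphi_\xi(k\alpha_1+\alpha_2).
$$

Fix $\alpha$ with $\alpha_1$ irrational. Regard $\vartheta$ as uniformly distributed on the circle, and put

$$
U_{N,l}=e^{-2\pi jl\alpha_2}\,b\big(e^{-j(\vartheta+2\pi l\alpha_1)}\big)^N.
$$

For finitely many integers $p_l$, not all zero, the rational function $\prod_lb(se^{-2\pi jl\alpha_1})^{p_l}$ is nonconstant, because the zeros of its factors are distinct. On the circle it equals $e^{j\Phi(\vartheta)}$, with $\Phi$ real analytic and nonconstant. The Riemann–Lebesgue lemma, applied on the intervals where $\Phi$ is monotone, gives $\int e^{jN\Phi}\to0$.

Every finite set of the $U_{N,l}$ therefore converges in distribution to independent variables $U_l$, uniform on the unit circle. In particular, the mean of $U_{N,l}\overline{U_{N,0}}$ tends to zero for $l\ne0$. These means are the Fourier coefficients of the probability measure

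$$
\sum_k|b_{N,k}|^2\delta_{k\alpha_1+\alpha_2}
$$

on $\mathbb R/\mathbb Z$. This measure thus converges weakly to Lebesgue measure.

The function $\varphi_\xi$ is bounded and has at most one discontinuity per period. Parseval's identity now gives, for each $M$,

$$
\lim_{N\to\infty}\Big\|Y_N-\sum_{|l|\le M}\hat g(\xi_l)U_{N,l}\Big\|_{L_2}^2=\sum_{|l|>M}|\hat g(\xi_l)|^2.
$$

The right side tends to zero as $M\to\infty$. Hence $Y_N$ converges in distribution to $Y=\sum_l\hat g(\xi_l)U_l$.

Each partial sum of $Y$ is a conditional expectation of $Y$. It follows that $\operatorname{ess\,sup}|Y|\ge\sum_l|\hat g(\xi_l)|$. Therefore

$$
r\max_\vartheta|Y_N(\vartheta)|>1+\eta\tag{18}
$$

for all large $N$.

This holds for almost every $\alpha$. By Fatou's lemma, for all large $N$ the set of $\alpha$ satisfying (18) has measure greater than $1-\epsilon$. Its interior $O$ has the same measure, because the left side of (18) is continuous wherever no $k\alpha_1+\alpha_2$ is an integer.

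Every uniform limit of functions $\mathcal L_\alpha$ with $\alpha\in O$ has the form $s_2G(s_1,\zeta)$, where $\max|G|\ge1+\eta$ on the closed bidisc. Such a function takes the value one in $\mathbb D^3$. By Montel's theorem and Lemma A3(a), all sufficiently small $h$ with $\tau/h\in O$ modulo one give a growing solution. Equidistribution proves assertion 2.

For the moving average, $|\hat g|=|a|^2$, so $\Lambda=1$. For the ideal sampler, $\sum_l|a(\pi+2\pi l)|=\infty$. For any filtered sampler, $\Lambda<\infty$ by the Cauchy–Schwarz inequality.

A rational filter has $\hat\psi(2\pi l)\ne0$ for some $l\ne0$. Then $|\hat g(\xi_l)|\ge c|\xi|$ for small $\xi$ and some $c>0$, while $|\hat g(\xi)|=1+O(\xi^2)$ because $g$ is real. Hence $\Lambda>1$. □

### 4.4 Arbitrary sampling instants

Let $(t_i)_{i\in\mathbb Z}$ be increasing, with $t_i\to\pm\infty$ as $i\to\pm\infty$ and $t_{i+1}-t_i\le h$. Define $(\Pi y)(t)=y(t_i^-)$ on $[t_i,t_{i+1})$.

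**Theorem 4.** The estimate (5) holds uniformly over all such sequences with small $h$, and all delays near $\tau$, if and only if

$$
\sum_{k_1,\dots,k_p\in\mathbb N^m}\|L_{k_1}\cdots L_{k_p}\|<1\quad\text{for some }p\geq1.\tag{19}
$$

For a scalar link, this condition is $\sum_k|L_k|<1$.

The necessity proof separates all echo paths so that they cannot cancel. Coron and Nguyen (2015) use a related separation, produced by nonlinear propagation speeds.

**Proof.** If (19) holds, the same sum with weights $e^{\beta(\sum_ik_i\cdot\tau'+(p+1)h)}$ stays uniformly below one for small $\beta$, small $h$, and $\tau'$ near $\tau$. Thus $(\Pi\mathcal L)^p$ is a uniform contraction for $\|\cdot\|_t$. This gives (10), and Lemma A1 applies.

Conversely, assume (5), and fix rationally independent delays for which it holds. We again call them $\tau$. Periodic sampling is a special case, so (9) at $s=0$ shows that $L_0$ has spectral radius less than one.

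For a word $\mathbf k=(k_1,\dots,k_p)$, put $L_{\mathbf k}=L_{k_1}\cdots L_{k_p}$ and $\tau(\mathbf k)=\sum_ik_i\cdot\tau$. Fix a horizon $\ell>0$ that is not of the form $k\cdot\tau$.

Words with $\tau(\mathbf k)<\ell$ have boundedly many nonzero letters, taken from a finite set. Therefore $\sum_{\tau(\mathbf k)<\ell}\|L_{\mathbf k}\|<\infty$. Let $\mathcal W$ be the finite tree of those words of length at most $P$. Let $\delta_P$ be the sum over the remaining ones, so that $\delta_P\to0$ as $P\to\infty$.

Number $\mathcal W$ in depth-first order, starting with $\iota(\emptyset)=0$. Visit a word before its children, and visit its children $\mathbf kk$ in order of decreasing $k\cdot\tau$. For small $\eta>0$, take the distinct sampling instants

$$
t(\mathbf k)=-\tau(\mathbf k)-\eta\,\iota(\mathbf k).
$$

Add further instants, outside the intervals $[-\tau(\mathbf k)-\eta|\mathcal W|,-\tau(\mathbf k)]$, so that all gaps are at most $h$.

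For $\mathbf kk\in\mathcal W$, the last instant strictly before $t(\mathbf k)-k\cdot\tau$ is $t(\mathbf kk)$. Indeed, a competing word would have the same total delay as $\mathbf kk$ and a number strictly between $\iota(\mathbf k)$ and $\iota(\mathbf kk)$. It would then lie in the subtree of an earlier sibling, where all total delays are strictly larger.

Let $d$ have modulus at most one on the sampling intervals starting at the $t(\mathbf k)$, and vanish elsewhere. Put $u=\sum_{p\ge0}(\Pi\mathcal L)^pd$. On $(-\infty,0]$ this series converges uniformly, with bounds independent of the instants. By construction,

$$
\Big|u(0)-\sum_{\mathbf k\in\mathcal W}L_{\mathbf k}\,d(t(\mathbf k))\Big|\le\delta_P.
$$

For fixed $\ell$ and $P$, each term of the series is supported, within $(-\infty,0]$, on a set of measure $O(h)$. Hence $u\to0$ in $L_1(-\ell,0)$ as $h\to0$. By Gronwall's inequality, the open-loop response $x_1$ to $u$ tends to zero uniformly up to time zero.

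The resulting pair $(x,u)$ solves the sampled loop with $f=0$ and link input $d-\Pi\mathcal C_yx_1$. So (5) gives $|u(0)|\le C+o(1)$.

Choose each $d(t(\mathbf k))$ as a unit vector parallel to the $i$-th row of $L_{\mathbf k}$. Summing the resulting inequalities over $i$ yields

$$
\sum_{\mathbf k\in\mathcal W}\|L_{\mathbf k}\|\le q(C+\delta_P).
$$

Let $P\to\infty$ and then $\ell\to\infty$. The sum over all words is finite, which implies (19). □

## 5. Examples

**Exact thresholds for Example 2.** Here $\sum_k|L_k|=2|r|$. For the ideal sampler, $\mathcal L_\alpha(-1,-1)\to2r$ as $\alpha\uparrow1$. The intermediate value theorem then shows that (9) fails for $r\ge1/2$. For $0<r<1$ we obtain:

| Link | Uniformly stable for |
|---|---|
| Small constant delay | $r<1$ |
| Periodic moving-average sampler | $r<1$ |
| Periodic ideal sampler | $r<1/2$ only |
| Ideal sampler at arbitrary instants | $r<1/2$ only |

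For $r=-1/2$, condition (19) fails but (9) holds. Indeed, $\mathcal L_\alpha(s,\zeta)\to1$ would force its first term $\zeta/4$ to tend to $1/4$. Then $\mathcal L_\alpha(s,\zeta)-\mathcal L(s)\to0$, which contradicts $|\mathcal L|\le1/2$. Thus the periodic and aperiodic criteria are different.

**A line with $m$ segments.** Theorem 3 gives no estimate of $N$. At suitable rates, however, the loss of gain margin under ideal sampling already grows linearly with the number of delays. For $c>0$ let

$$
\phi_i(v)=\frac{v+\rho_i}{1+\rho_iv},\qquad\rho_0=\tanh c,\qquad\rho_i=(-1)^i\tanh2c\quad(1\le i\le m),
$$

and, for $0<r<1$, let

$$
\mathcal L(s)=-r\,\phi_0\big(s_1\phi_1(s_2\cdots s_m\phi_m(0))\big).
$$

This is $-r$ times the reflection coefficient of a line with $m$ uniform segments. Each delay occurs once, no denominator vanishes on $\overline{\mathbb D}^m$, and $|||\mathcal L|||_\infty\le r$.

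At the point with $i$ ones followed by zeros, $\mathcal L=-r(-1)^i\tanh c$. The coefficients whose last nonzero index is in position $i$ therefore sum to $-2r(-1)^i\tanh c$.

Take $\alpha'_i=(-1)^i\eta^{m+1-i}$. As $\eta\to0$, the number $\lfloor k\cdot\alpha'\rfloor$ becomes $0$ if that position is even and $-1$ if it is odd. With $\alpha=\alpha'\bmod1$ and $s_i=(-1)^i$, we get

$$
\mathcal L_\alpha(s,-1)=\sum_kL_k(-1)^{1+\lfloor k\cdot\alpha'\rfloor}\longrightarrow(2m+1)\,r\tanh c.
$$

If $r>1/(2m+1)$, with $c$ large and $\eta$ small, this exceeds one. Then $\mathcal L_\alpha=1$ somewhere on the open segment from the origin to $(s,-1)$. For rationally independent delays, Theorem 1 gives instability at a set of rates of positive lower density.

**A gain that does not converge.** Take one delay, the moving-average sampler, and

$$
\mathcal D_{yw}=\Big(\frac{1-s}{2}\Big)^N,\qquad\mathcal D_{zu}=\Big(\frac{1+s}{2}\Big)^N,\qquad\mathcal L=\mathcal D_{zw}=0,
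$$

with $N\geq1$ and no differential part. Then $|||T|||_\infty=\Gamma(0)=2^{-N}$. The operator $\mathbf T^\infty_\alpha$ has rank at most one, and

$$
\|\mathbf T^\infty_\alpha\|^2=\Big(\sum_l|a(\xi_l)|^2\cos^{2N}\tfrac{\theta_l}2\Big)\Big(\sum_l|a(\xi_l)|^2\sin^{2N}\tfrac{\theta_l}2\Big)\le\frac14.
$$

Equality holds at $\alpha=1/2$, $\theta=0$, $\xi=\pi$. By (13), the $L_2$ gain has lower limit $2^{-N}$ and upper limit $1/2$ as $h\to0$.

## 6. Concluding Remarks

We characterized stability and performance of index-one DDAEs under fast sampling. When the loop has high-frequency paths, the fractional parts of $\tau_i/h$ continue to matter in the limit. A higher sampling rate therefore need not restore either property.

For design, the choice of sampler is decisive. With the moving average, the usual small-gain condition on the high-frequency loop remains valid. With the ideal sampler, no positive bound on that gain is sufficient for all systems, and (9) or (19) must be checked.

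The results assume a zero-order hold and a common clock for all channels. Multirate links and aperiodic sampling with a bounded ratio of interval lengths are not characterized here.

## Appendix. Some technical lemmas

**Lemma A1.** Let Assumptions 1 and 2 hold, and let $\Pi$ be a sampler from Section 3 or Section 4.4. Suppose that (10) holds for all small $\beta$, uniformly over small $h$, the sampling instants, and delays near $\tau$. Then (5) holds uniformly.

**Proof.** Put $\delta_t=\|f\|_t+\|d\|_t$. The forcing adds terms of size $O(\delta_t)$ to (4). From the definition of the samplers,

$$
\|\Pi v\|_t\le C\|v\|_t,\qquad\|\Pi v-v\|_t\le Ch\|\dot v\|_t,
$$

the latter for locally Lipschitz $v$.

Let $v=(I-\mathcal L)^{-1}\mathcal C_yx_1$. By (10), $\|u\|_t\le C(\|x_1\|_t+\delta_t)$. The same bound follows for $x_2$, $\dot x_1$ and $\dot v$. Moreover,

$$
(I-\Pi\mathcal L)(u-\Pi v)=\Pi\mathcal L(\Pi v-v)+O(\delta_t).
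$$

A second use of (10) gives $\|u-v\|_t\le C(h\|x_1\|_t+\delta_t)$.

Changing the delays by at most $\epsilon$ changes $\mathcal A_cx_1$ by at most $C\epsilon\|\dot x_1\|_t$. For $h<\epsilon$ we therefore have, with the nominal delays in $\mathcal A_c$,

$$
\dot x_1=\mathcal A_cx_1+e,\qquad\|e\|_t\le C(\epsilon\|x_1\|_t+\delta_t).
$$

For a finite matrix measure $\mu$ on $[0,\infty)$, the fundamental solution of $\dot x=\mu*x$ is integrable if its characteristic matrix is nonsingular on $\Re\lambda\ge0$. This is the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 3).

Assumption 2 gives nonsingularity on $\Re\lambda\ge-\beta$ for small $\beta$. Applying the theorem with an exponential weight gives $\|x_1\|_t\le C\|e\|_t$. For small $\epsilon$, this proves (5). □

**Lemma A2.**

(a) Let $G$ be holomorphic near $\overline{\mathbb D}^m$, with $G(0)\ne0$. If $G$ has a zero in $\overline{\mathbb D}^m$, then $G(e^{-\sigma\tau-j\theta})=0$ for some $\theta$ and $\sigma\ge0$. If it has a zero in $\mathbb D^m$, one can take $\sigma>0$.

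(b) Let $F$ be holomorphic near $\overline{\mathbb D}^{m+1}$, with $F(s,0)=1$ and a zero in $\mathbb D^{m+1}$. Then either $F(0,\cdot)$ has a zero in $\mathbb D$, or there are $\xi\in(0,2\pi)$, $\sigma>0$ and $\theta$ with

$$
F(0,e^{-j\xi})\ne0,\qquad F(e^{-\sigma\tau-j\theta},e^{-j\xi})=0.
$$

**Proof.** (a) Take the largest $\sigma$ for which $G$ has a zero in the closed polydisc with radii $e^{-\sigma\tau_i}$. For $\sigma'>\sigma$, the minimum of $|G|$ on the corresponding polydisc is attained on its distinguished boundary. Let $\sigma'\downarrow\sigma$.

(b) Suppose that neither alternative holds. By (a), for all but finitely many $\xi$, the function $\log|F(\cdot,e^{-j\xi})|$ is pluriharmonic on $\mathbb D^m$. These functions have a common upper bound. Put

$$
J(s)=\frac1{2\pi}\int_0^{2\pi}\log|F(s,e^{-j\xi})|\,d\xi.
$$

By Jensen's formula, $J(s)\ge0$, with equality exactly when $F(s,\cdot)$ has no zero in $\mathbb D$. In particular $J(0)=0$.

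By Fubini's theorem, the mean of $J$ over every smaller centered polydisc is $J(0)$. Thus $J=0$ almost everywhere. But the assumed zero and Rouché's theorem give $J>0$ on a nonempty open set. □

**Lemma A3.** Let Assumption 1 hold, let $\tau$ be rationally independent, and let $h_\nu\to0$. Write $\tau=(n_\nu+\alpha_\nu)h_\nu$. Suppose that $\mathcal L_{\alpha_\nu}\to\mathcal L_*$ uniformly near $\overline{\mathbb D}^{m+1}$, and put $F=\det(I-\mathcal L_*)$.

(a) If $F$ has a zero in $\mathbb D^{m+1}$, the unforced loop has an exponentially growing solution for all large $\nu$.

(b) If (5) holds for all $\nu$ with the same $C$, then $|F|\ge C^{-q}$ on $\overline{\mathbb D}^{m+1}$.

**Proof.** We suppress $\nu$. Let $\lambda h$ range over a compact subset of the closed right half-plane that avoids $2\pi j\mathbb Z$. Then $\lambda_l=\lambda+2\pi jl/h$ satisfies $|\lambda_l|\ge c(1+|l|)/h$ for some $c>0$. For $v\in\mathbb C^q$, take

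$$
u(t)=e^{\lambda h\lfloor t/h\rfloor}v=\sum_l\frac{1-e^{-\lambda h}}{\lambda_lh}e^{\lambda_lt}v,
$$

where the series converges locally in $L_2$. For small $h$ and $w=0$, the first equation of (4) has the solution

$$
x_1(t)=\sum_l\frac{1-e^{-\lambda h}}{\lambda_lh}\big(\lambda_lI-\mathcal A(e^{-\lambda_l\tau})\big)^{-1}\mathcal B_u(e^{-\lambda_l\tau})\,v\,e^{\lambda_lt}.
$$

The norms of its coefficients sum to $O(h)|v|$. By Proposition 1, $\Pi_hy=R_h(\lambda)u$, with $R_h$ holomorphic and

$$
R_h(\lambda)=\mathcal L_\alpha(e^{-\lambda hn},e^{-\lambda h})+O(h).
$$

We have thus found a solution of the sampled loop with $f=0$ and $d=(I-R_h(\lambda))u$. A zero of $\det(I-R_h)$ with $\Re\lambda>0$ gives a growing unforced solution. If (5) holds, evaluation at $t=0$ gives

$$
|v|\le C|(I-R_h(\lambda))v|.\tag{20}
$$

We use two limits. First, locally uniformly for $\Re\mu>0$,

$$
\det(I-R_h(\mu/h))\to F(0,e^{-\mu}).\tag{21}
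$$

Second, fix $\xi\in(0,2\pi)$ and $\theta$. Kronecker's theorem gives $\omega_\nu$ with $\omega_\nu h_\nu\to\xi$ and $\omega_\nu\tau-\xi\alpha_\nu\to\theta$ modulo $2\pi$. Locally uniformly for $\Re\mu\ge0$,

$$
\det(I-R_h(\mu+j\omega_\nu))\to F(e^{-\mu\tau-j\theta},e^{-j\xi}).\tag{22}
$$

Under the hypothesis of (a), Lemma A2(b) shows that one of these limits has a zero with $\Re\mu>0$ and is not identically zero. Hurwitz's theorem proves (a).

Under the hypothesis of (b), part (a) excludes zeros of $F$ in the open polydisc. By (20), (22) and continuity, $|F|\ge C^{-q}$ on the torus. Apply the maximum principle to $1/F$ on smaller polydiscs and let their radii tend to one. □

**Lemma A4.** Let $\mathbf M_\nu=\operatorname{diag}(D_{\nu,l})+\mathbf F_\nu$ act on vector-valued $\ell^2(\mathbb Z)$. Suppose that the matrices $D_{\nu,l}$ have norm at most $\delta$ and converge to $D_l$ for each $l$, and that $\mathbf F_\nu$ converges in norm to a compact operator $\mathbf F$. With $\mathbf M=\operatorname{diag}(D_l)+\mathbf F$,

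$$
\|\mathbf M\|\le\liminf\|\mathbf M_\nu\|\le\limsup\|\mathbf M_\nu\|\le\max(\|\mathbf M\|,\delta).
$$

**Proof.** The first inequality follows from strong convergence. For the last, replace $\mathbf F_\nu$ and $\mathbf F$ by the compression of $\mathbf F$ to $|l|\le M$. The error is arbitrarily small for large $M$ and $\nu$. The resulting operators are direct sums of convergent finite matrices and diagonal operators of norm at most $\delta$. □

**Lemma A5.** If $A_{22}(0)$ is nonsingular and the loop is strongly stable under sampling, then Assumption 1 holds.

**Proof.** Fix a small $h$ and rationally independent delays $\tau$ for which (5) holds. If Assumption 1 fails, Lemma A2(a) gives $\sigma\ge0$, $\theta$, and a unit vector $v$ with $v^*A_{22}(e^{-\sigma\tau-j\theta})=0$.

Starting from rest, force the algebraic equations with $ve^{j\omega t}$ for $t\ge0$. Let $\omega\to\infty$ with $\omega\tau\to\theta$ modulo $2\pi$. By (5), the signals $x$, $u$ and $\dot x_1$ are bounded independently of $\omega$.

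Take Laplace transforms at $\sigma+\eta+j\omega$, where $\eta>0$. The transforms of $x_1$ and of the step function $u$ tend to zero. Multiplying the algebraic equations by $v^*$ gives, in the limit,

$$
\frac1{\sigma+\eta}\le\frac{C'\eta}{\sigma+\eta},
$$

with $C'$ independent of $\eta$. This is false for small $\eta$. □
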